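# On the q-superlinear convergence of Newton's method with random steps and the Kakeya problem

Claude

*Autonomous unpublished manuscript*

Newton's method may cycle arbitrarily close to a regular zero of a Lipschitz mapping. We ask whether one random scalar per iteration repairs it when semismoothness holds only in the mean and the Jacobian satisfies a fractional Sobolev bound of type $W^{s,p}$ at the zero. If the Newton points are shifted by random amounts along one random direction, then for $sp>\kappa_n$ the method converges locally q-superlinearly, with polynomially small probability of failure. Here $\kappa_n$ is the exponent of the discretized Kakeya problem in $\mathbf R^n$, and no smaller bound on $sp$ suffices. The validity of this result for all $s,p$ is thus equivalent to the discretized Kakeya conjecture, and it holds for $n=2,3$. We prove related results for random step lengths. We also show that a deterministic two-step method converges q-superlinearly from most suitably scaled starting pairs, in every dimension, under mean semismoothness alone.

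**Keywords:** Newton's method, q-superlinear convergence, nonsmooth equations, convergence in a direction, random step length, Kakeya problem.

## 1. Introduction

Let $F:\mathbf R^n\to\mathbf R^n$ be locally Lipschitz. We are concerned with the equation

$$F(x)=0 \tag{1}$$

and with the Newton map

$$N(x)=x-JF(x)^{-1}F(x), \tag{2}$$

defined wherever the Jacobian $JF(x)$ exists and is nonsingular.

Qi and Sun (1993) proved that Newton's method with generalized Jacobians converges q-superlinearly to a regular zero $x^*$ at which $F$ is semismooth. An example of Kummer (1988) shows that Lipschitz continuity is not enough. The conditions surveyed by Klatte and Kummer (2018) control the Newton step at every point near $x^*$. Jokka does without semismoothness, but assumes that the iterates converge in a direction and satisfy a Dennis–Moré condition. Secant methods can succeed where Newton's method fails (Qi, 1997), but they do not use $JF$.

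It is natural to ask whether the Newton step needs to be good only at *most* points. The difficulty is that $N$ is merely measurable and may send most points into the exceptional set. For gradient methods, Bolte and Pauwels (2020) and Bianchi, Hachem and Schechtman (2022) exclude this for generic step lengths, using local smoothness almost everywhere. Random step lengths and noise are used for other purposes by Zhang and Cutkosky (2024) and Huynh and Engquist (2026).

We study three modifications of Newton's method. Put $r_0=r$ and $r_{k+1}=r_k^{1+\theta}$, where $r,\theta>0$ are small. Let $u$ be uniform on the unit sphere and let $\tau_0,\tau_1,\dots$ be uniform on $[1,2]$, all independent. The methods are

$$x_{k+1}=N(x_k)+\tau_{k+1}r_{k+1}u, \tag{3}$$

$$x_{k+1}=x_k-t_kJF(x_k)^{-1}F(x_k),\qquad t_k=1-\tau_{k+1}r_k^\theta, \tag{4}$$

$$x_{k+1}=(1-\beta_k)N(x_k)+\beta_kx_{k-1},\qquad \beta_k=r_{k+1}/r_{k-1}. \tag{5}$$

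For (3) and (4), convergence in a direction will be a conclusion rather than an assumption.

Our main result concerns regular zeros at which $F$ is semismooth in the mean and $JF$ satisfies a $W^{s,p}$ bound (Definition 2.2). If $JF\in W^{s,p}_{\rm loc}$, these two conditions hold for almost every right-hand side. The plain method can cycle at such a zero whenever $sp<n$. For (3), the best bound on $sp$ that gives q-superlinear convergence with polynomially small failure probability is exactly the Kakeya exponent $\kappa_n$. For (4), the condition $sp>n-2$ suffices. Every $sp>0$ suffices for (4) under a logarithmic Kakeya inequality, and any bound independent of $n$ would imply the Kakeya conjecture in all dimensions.

Section 2 collects definitions and known facts, and Section 3 contains the main result. Section 4 treats arbitrary bi-Lipschitz mappings when $\kappa_n=0$. There we prove that random step lengths make Newton's method almost surely well defined for almost all data, and we describe any fixed number of steps. Section 5 shows that (5) needs neither Sobolev regularity nor a Kakeya estimate, and ends with an example.

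## 2. Theoretical background

Throughout, $n\ge2$, $|E|$ is Lebesgue measure, and $B_\rho(x)$ is an open Euclidean ball. The letters $C,c$ denote positive constants that may change. The number $\delta$ always has the form $2^{-j}$, $j\ge1$. A *$\delta$-set* is a finite union of closed dyadic cubes of side $\delta$.

**DEFINITION 2.1** *Chaney (1982).* A sequence $x_k\to x^*$ converges *in the direction* $u$, $\|u\|=1$, if $(x_k-x^*)/\|x_k-x^*\|\to u$.

A zero $x^*$ is *regular* if all matrices in the generalized Jacobian $\partial F(x^*)$ of Clarke (1983) are nonsingular. Then $JF(x)^{-1}$ is bounded over the points of differentiability near $x^*$ (Qi and Sun, 1993; Jokka, Proposition 3.1).

**DEFINITION 2.2** Let $0<s<1$, $1\le p<\infty$ and $\alpha>0$. A zero $x^*$ is *of class $(s,p,\alpha)$* if it is regular and, for all small $\rho$,

$$\int_{B_\rho(x^*)}\int_{B_\rho(x^*)}\frac{\|JF(x)-JF(y)\|^p}{\|x-y\|^{n+sp}}\,dx\,dy\le C\rho^{n-sp}, \tag{6}$$

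$$\int_{B_\rho(x^*)}\|F(x)-JF(x)(x-x^*)\|\,dx\le C\rho^{n+1+\alpha}. \tag{7}$$

Condition (7) is semismoothness of order $\alpha$ in the mean. Differentiability at $x^*$ is not required: regular zeros of piecewise affine mappings qualify when $sp<1$.

**PROPOSITION 2.1** *Let $JF\in W^{s,p}_{\rm loc}$. For almost every $b$, every solution $x^*$ of $F(x)=b$ has the following properties. The matrix $JF(x^*)$ exists and is nonsingular, the mean of $\|JF-JF(x^*)\|$ over $B_\rho(x^*)$ is $O(\rho^s)$, and $F-b$ satisfies (6) and (7) with $\alpha=s$.*

**Proof.** On a ball $B$, the function $h(x)=\int_B\|JF(x)-JF(y)\|^p\|x-y\|^{-n-sp}dy$ is integrable. Let $x^*$ be a point of differentiability of $F$ and a Lebesgue point of $h$, with $h(x^*)<\infty$. The left side of (6) is $O(\rho^n)$. The mean of $\|JF-JF(x^*)\|^p$ over $B_\rho(x^*)$ is at most $C\rho^{sp}h(x^*)$. Integration along rays from $x^*$ then gives (7). By the area formula, $F$ maps the remaining null set, and the set where $JF$ is singular, into null sets. ■

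**DEFINITION 2.3** For a $\delta$-set $E$ put

$$m_E(u)=\sup_{y\in\mathbf R^n}|\{\tau\in[1,2]:y+\tau u\in E\}|,\qquad K(E)=\int_{S^{n-1}}m_E(u)\,du,$$

where $du$ is normalized. The *Kakeya exponent* $\kappa_n$ is the infimum of all $\kappa>0$ for which there are $C,\gamma>0$ such that

$$K(E)\le C\delta^\gamma\quad\text{for all }\delta\text{ and all }\delta\text{-sets with }|E|\le\delta^\kappa. \tag{8}$$

We call the assertion $\kappa_n=0$ the *discretized Kakeya conjecture*.

Let $f_\delta^*(u)$ be the supremum of the means of $|f|$ over tubes of length 1, radius $\delta$ and direction $u$. The *logarithmic Kakeya inequality* is

$$\|f^*_\delta\|_{L^n(S^{n-1})}\le C(\log(2/\delta))^C\|f\|_{L^n}. \tag{9}$$

**THEOREM 2.1**

(a) *Córdoba (1977), Bourgain (1991). Inequality (9) holds for $n=2$.*

(b) *Wolff (1995). For $d=(n+2)/2$ and $\varepsilon>0$ one has $\|f^*_\delta\|_{L^1}\le C_\varepsilon\delta^{1-n/d-\varepsilon}\|f\|_{L^d}$.*

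(c) *Wang, Zahl (2025). For every $\varepsilon>0$ there is $M$ such that the following holds for small $\delta$. If tubes $T$ of length 1 and radius $\delta$ in the unit ball of $\mathbf R^3$ have $\delta$-separated directions, and $Y(T)\subset T$ satisfy $|Y(T)|\ge\lambda|T|$, then $|\bigcup Y(T)|\ge\delta^\varepsilon\lambda^M\sum|T|$.*

These are the only Kakeya estimates we use unconditionally. The following consequences are standard.

**PROPOSITION 2.2**

(a) *$\kappa_n\le(n-2)/2$ and $\kappa_2=\kappa_3=0$.*

(b) *A set containing a unit segment in every direction has Hausdorff dimension at least $n-\kappa_n$.*

(c) *$\kappa_{2n}\ge2\kappa_n$.*

**Proof.** (a) Let $f$ be the indicator of the $\delta$-neighbourhood of $E$. Then $m_E\le f_\delta^*$, and Theorem 2.1(b) gives the first bound.

Let $n=3$ and $K(E)=2\lambda>0$. The set $\{m_E>\lambda\}$ has measure at least $\lambda$, so it contains at least $c\lambda\delta^{-2}$ separated directions. Translate the corresponding tubes into the unit ball by vectors of $\frac18\mathbf Z^3$. The $\delta$-neighbourhood of $E+\frac18\mathbf Z^3$ has measure at most $C|E|$ in that ball. Theorem 2.1(c) gives $C|E|\ge\delta^\varepsilon\lambda^{M+1}$, which implies (8) for $\kappa>\varepsilon$.

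(b) Otherwise, for some $\kappa>\kappa_n$ and every $J$, the set is covered by $2^{-j}$-sets $E_j$, $j\ge J$, with $|E_j|\le2^{-j\kappa}$. Then $1\le\sum K(E_j)\le C2^{-J\gamma}$, which is false for large $J$.

(c) Consider a unit vector $(\mu_1u_1,\mu_2u_2)$ with $\|u_i\|=1$ and $\mu_i\ge1/2$. Choose a line in each factor and average over shifts of the parameter on the second line. This gives $m_{E\times E}(\mu_1u_1,\mu_2u_2)\ge c\,m_E(u_1)m_E(u_2)$. Hence $K(E\times E)\ge cK(E)^2$, while $|E\times E|=|E|^2$. ■

## 3. Local convergence of Newton's method with random steps

We start (3) and (4) at $x_0=\bar x+\tau_0ru$, where $\bar x$ is any guess with $\|\bar x-x^*\|\le r/2$.

**DEFINITION 3.1** For a given $\theta$, a method is *reliable at $x^*$* if there are $C,\gamma>0$ such that, for all small $r$ and all such $\bar x$, the following holds with probability at least $1-Cr^\gamma$. All iterates are defined, they converge to $x^*$ in a direction, and

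$$\|x_{k+1}-x^*\|\le12\|x_k-x^*\|^{1+\theta}\quad\text{for all }k\ge0. \tag{10}$$

We first describe the set on which the Newton step may be poor.

**LEMMA 3.1** *Let $x^*$ be of class $(s,p,\alpha)$ and let $0<\sigma<sp$. There are $c_0>0$ and $\beta\in(0,1]$, depending only on $s,p,\alpha,\sigma$, with the following property. For each small $\rho$ there are an integer $J$ with $2^{-J}\le\rho^{c_0}$ and $2^{-j}$-sets $E_j(\rho)$, $j\ge J$, with $|E_j(\rho)|\le2^{-j\sigma}$, such that $N(x^*+\rho v)$ is defined and*

$$\|N(x^*+\rho v)-x^*\|\le\rho^{1+\beta}$$

*whenever $\|v\|\le3$ and $v\notin\bigcup_jE_j(\rho)$.*

**Proof.** Put $G(v)=F(x^*+\rho v)/\rho$ and $g(v)=G(v)-JG(v)v$. On $B_4(0)$, the double integral in (6) for $G$ is at most $C$, and $\int\|g\|\le C\rho^\alpha$. Choose $a\in(0,s)$ with $(s-a)p>\sigma$. Let $J$ be the least integer with $2^{-Jsp}\le\rho^\alpha$.

For a dyadic cube $Q$ of side $2^{-j}$ meeting $\{\|v\|\le3\}$, let $A_Q$ be the mean of $JG$ over $3Q$, and let $o(Q)$ be the mean of $\|JG-A_Q\|$ over $3Q$. Jensen's inequality and bounded overlap give

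$$\sum_Q o(Q)^p|Q|\le C2^{-jsp}.$$

Let $E_j$ be the union of the cubes with $o(Q)>2^{-ja}$. Add to $E_J$ the cubes of side $2^{-J}$ on which the mean of $\|g\|$ exceeds $2^{-Ja}$. For small $\rho$,

$$|E_j|\le C2^{-j(s-a)p}\le2^{-j\sigma}.$$

Let $v$ lie in none of these sets, and take nested cubes $Q_j\ni v$. Since $\|A_{Q_{j+1}}-A_{Q_j}\|\le C2^{-ja}$, these matrices converge, and $v$ is a Lebesgue point of $JG$. A Lipschitz mapping is differentiable at such a point, with derivative equal to the Lebesgue value. Moreover, the mean of $\|JG-JG(v)\|$ over $Q_J$ is at most $C2^{-Ja}$. Hence $\|g(v)\|\le C2^{-Ja}$.

Finally, $N(x^*+\rho v)-x^*=-\rho JG(v)^{-1}g(v)$. By regularity we may take $\beta=\min\{1,a\alpha/(2sp)\}$. ■

The next two theorems form the main result of the paper.

**THEOREM 3.1** *In each of the following cases there is $\theta_0=\theta_0(n,s,p,\alpha)>0$ such that, for $0<\theta\le\theta_0$, the indicated method is reliable at every zero of class $(s,p,\alpha)$:*

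(a) *method (3), if $sp>\kappa_n$; the direction of convergence is then $u$;*

(b) *method (4), if $sp>n-2$;*

(c) *method (4), for all $s,p$, if (9) holds in $\mathbf R^n$.*

**Proof.** Choose $\sigma<sp$ larger than $\kappa_n$, $n-2$ or $0$, respectively. Take $\beta$ from Lemma 3.1 and put $\theta_0=\beta/2$. Write

$$\eta_k=r_k^\theta,\qquad v_k=\frac{x_k-x^*}{r_k},\qquad y_k=\frac{N(x_k)-x^*}{r_{k+1}}.$$

The vector $v_0$ has a bounded density, and $1/2\le\|v_0\|\le5/2$.

(a) Here $v_{k+1}=y_k+\tau_{k+1}u$. Call step $k$ *good* if $v_k\notin\bigcup_jE_j(r_k)$. As long as all steps are good, $\|y_k\|\le\eta_k\le1/2$ and $1/2\le\|v_{k+1}\|\le3$. If all steps are good, then $v_k-\tau_ku\to0$, so the iterates converge in the direction $u$, and (10) holds.

Given $u,\tau_0,\dots,\tau_{k-1}$, the probability that $v_k$ lies in a $\delta$-set $E$ is at most $m_E(u)$. By (8), step $k$ is the first bad step with probability at most

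$$\sum_jK(E_j(r_k))\le Cr_k^{c_0\gamma}.$$

Summation over $k$ proves (a).

(b), (c) Now

$$v_{k+1}=\tau_{k+1}v_k+(1-\eta_k\tau_{k+1})y_k. \tag{11}$$

Call step $k$ *good* if $v_k\notin\bigcup_j2^kE_j(2^kr_k)$. Let $A_k$ be the event that steps $0,\dots,k-1$ are good. Take $r$ so small that $\sum4^k\eta_k\le1/4$.

By induction, on $A_k$ we have $\|y_i\|\le4^i\eta_i$ for $i<k$, and $v_k/(\tau_1\cdots\tau_k)$ is within $1/4$ of $v_0$. Hence $1/4\le\|v_k\|\le3\cdot2^k$. If all steps are good, then $v_k/(\tau_1\cdots\tau_k)$ has a nonzero limit and $\|v_{k+1}\|\le3\|v_k\|$. This gives convergence in a direction and (10).

We shall prove that, for small $\delta$, every $\delta$-set $E$ and any fixed $a\in(0,1)$,

$$P(A_k,\ v_k\in E)\le C^{k+1}\big(\delta^{1+a-n}|E|\big)^{1/2}, \tag{12}$$

and that, under (9),

$$P(A_k,\ v_k\in E)\le C^{(k+1)^2}(\log(2/\delta))^{Ck}|E|^{1/n}. \tag{13}$$

These estimates suffice. In case (b) choose $a$ with $\sigma+1+a>n$. Apply the relevant estimate to $E=2^kE_j(2^kr_k)$, for which $\delta=2^{k-j}$ and $|E|\le2^{kn-j\sigma}$. Only indices $j\ge c(1+\theta)^k\log(1/r)$ occur, so $k\le C\log j$. For small $r$ the probability is therefore at most $2^{-cj}$. The sum over $j$ and $k$ is $O(r^\gamma)$ for some $\gamma>0$.

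*Proof of (12).* We use an elementary estimate familiar from Kaufman (1968). If $t$ is uniform on a subinterval of $[0,1]$ of length $\eta$, then

$$\mathbf E|\xi+t\zeta|^{-a}\le C\eta^{-a}|\xi|^{-a}\qquad(\xi,\zeta\in\mathbf R).$$

To see this, distinguish the cases $|\zeta|\le|\xi|/2$ and $|\zeta|>|\xi|/2$. Apply the estimate at each step of (4) to the signed distance from a fixed hyperplane. Since $r_{k+1}=\eta_kr_k$, every hyperplane $H$ satisfies

$$\mathbf E\big[1_{A_k}\operatorname{dist}(v_k,H)^{-a}\big]\le C^{k+1}.$$

Take an independent copy of the process, marked by primes, and let $k\ge1$. Given its past, on $A_k'$ the point $v_k'$ is uniform on a segment of length at least $1/8$ of a line $\ell'$. It falls within $\sqrt n\delta$ of $v_k$ with probability at most $C\delta$, and only if $\operatorname{dist}(v_k,\ell')\le\sqrt n\delta$. Choosing $H\supset\ell'$, we obtain

$$P(A_k,\ A_k',\ \|v_k-v_k'\|\le\sqrt n\delta)\le C^{k+1}\delta^{1+a}.$$

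For $k=0$ this follows from the bounded density. The Cauchy–Schwarz inequality over the $|E|\delta^{-n}$ cubes of $E$ gives (12).

*Proof of (13).* Let $\Lambda_k$ be the least constant such that $\mathbf E[1_{A_k}g(v_k)]\le\Lambda_k\|g\|_{L^n}$ for all $g\ge0$ that are constant on the half-open dyadic cubes of side $\delta$. Then $\Lambda_0\le C$.

Given such a $g$, define $h$ on each cube $Q$ meeting $\{1/4\le\|v\|\le3\cdot2^k\}$ as the constant

$$\sup_{v\in Q,\ \|y\|\le1}\int_1^2g(\tau v+(1-\eta_k\tau)y)\,d\tau,$$

and put $h=0$ elsewhere. By (11), $\mathbf E[1_{A_{k+1}}g(v_{k+1})]\le\Lambda_k\|h\|_{L^n}$. For $\|z\|\le2^{k+4}$ let $\tilde g(z)$ be the maximum of $g$ on $B_{C\delta}(z)$, and put $\tilde g=0$ elsewhere. Then $\|\tilde g\|_{L^n}\le C\|g\|_{L^n}$.

By symmetry, consider those $v$ in the support of $h$ whose last coordinate $q$ satisfies $|q|\ge\|v\|/\sqrt n$. Since $2^k\eta_k$ is uniformly small, the map $\Phi_q(z)=z/(1-\eta_kz_n/q)$ is bi-Lipschitz with constant 2 on $\{\|z\|\le2^{k+4}\}$. It satisfies

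$$\Phi_q(\tau v+(1-\eta_k\tau)y)=\frac{y+\tau(1-\eta_k\tau)^{-1}v}{1-\eta_ky_n/q},$$

where $z_n,y_n$ denote last coordinates. The right side traces a segment parallel to $v$, with speed comparable to $\|v\|$. Therefore

$$h(v)\le C(\tilde g\circ\Phi_q^{-1})^*_\delta(v/\|v\|).$$

Apply (9) on each slice $q=\text{const}$ and integrate in $q$. The changes of variables cost at most $C^{k+1}$, so $\Lambda_{k+1}\le C^{k+1}(\log(2/\delta))^C\Lambda_k$. This proves (13). ■

The converse concerns the quantitative property of Definition 3.1.

**THEOREM 3.2** *Let $0<\sigma<\kappa_n$. There is a class $(s,p,\alpha)$ with $sp=\sigma$ such that, for every $\theta>0$, method (3) is not reliable at some zero of this class. If $0<\sigma<\kappa_n-1$, the same holds for method (4). The mapping can be taken smooth away from the zero, with $\|JF-I\|\le1/2$.*

**Proof.** We begin with (3). Choose $\kappa\in(\sigma,\kappa_n)$ and $0<s<\min\{1,\sigma\}$ with $\kappa-ns>\sigma$. Put $p=\sigma/s$ and $\alpha=s$. Since (8) fails for $\kappa$, there are $\delta_i\to0$ and $\delta_i$-sets $E_i$ with

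$$|E_i|\le\delta_i^\kappa,\qquad K(E_i)\ge\delta_i^{1/i}.$$

Fix a large $i$ and omit the index. Choose $r$ so that $r_1=\delta$, and put $\eta=r^\theta$. Let $E^+$ be the $C\delta$-neighbourhood of $E+\delta^s\mathbf Z^n$. Its measure in any fixed ball is at most $C\delta^{\kappa-ns}$.

*The first step.* For each dyadic cube $Q$ of side $\delta$ in the shell $5/4\le\|v\|\le7/5$, let $c_Q$ be its centre and put $m_Q=\sup_{v\in Q}m_E(v/\|v\|)$. Translating a nearly extremal line by a lattice vector, we find $y_Q$ with $\|y_Q\|\le C\delta^s$ and

$$|\{\tau\in[1,2]:y_Q+\tau v/\|v\|\in E^+\}|\ge m_Q/2\qquad(v\in Q). \tag{14}$$

Choose a matrix $M_Q$ with $M_Q(c_Q-\eta y_Q)=\eta y_Q$ and $\|M_Q\|\le C\delta^s$. Let $\chi_Q$ be a rescaled smooth cutoff, supported inside $Q$ and equal to 1 near the concentric cube $\frac12Q$. Put

$$\psi(v)=\sum_Q\chi_Q(v)M_Q(v-c_Q).$$

Near $\frac12Q$, the mapping $v+\psi(v)$ agrees with an affine mapping whose zero is $\eta y_Q$. Also $\|J\psi\|\le C\delta^s$, and $J\psi$ has Lipschitz constant $C\delta^{s-1}$.

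*The second step.* Let $U=E^+\cap\{1/2\le\|v\|\le3\}$. Take a smooth $\chi$, equal to 1 near $U$ and supported in its $\delta$-neighbourhood, whose derivatives of order $l\le2$ are $O(\delta^{-l})$. Put

$$\varphi(v)=c_1\delta\chi(v)\big(\cos(\|v\|/\delta),\ \sin(\|v\|/\delta),\ 0,\dots,0\big),$$

with a fixed $c_1>0$ so small that $\|J\varphi\|\le1/2$. The support of $\varphi$ has measure at most $C\delta^\sigma$, and $J\varphi$ has Lipschitz constant $C/\delta$. On $U$,

$$\|J\varphi(v)v-\varphi(v)\|\ge c_1(\|v\|-\delta). \tag{15}$$

*The mapping.* Write $R_i$ for the value of $r$ belonging to $\delta_i$, and define

$$F(x)=x+\sum_i\big(R_i\psi_i(x/R_i)+\delta_i\varphi_i(x/\delta_i)\big).$$

We sum over a subsequence so sparse that all the supports lie in disjoint shells with geometrically decreasing radii. Then $\|JF-I\|\le1/2$, and $0$ is a regular zero.

Suppose a function is bounded by $A$, has Lipschitz constant $A/\delta$, and has support of measure $\mu$. Its double integral in (6), taken over all of $\mathbf R^n\times\mathbf R^n$, is at most $CA^p\mu\delta^{-sp}$. For $J\psi$ and $J\varphi$ this bound is $O(1)$. A summand at scale $\rho$ therefore has Jacobian seminorm at most $C\rho^{(n-sp)/p}$. It contributes at most $C\rho^{n+1+s}$ to (7). Since $sp<n$, summing geometric series shows that $0$ is of class $(s,p,s)$.

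*The failure.* Run (3) with $r=R_i$ and $\bar x=0$. If $x_0/r\in\frac12Q$, then $N(x_0)=r_1y_Q$. By (14),

$$P(x_1/r_1\in U)\ge c\sum_Q|Q|m_Q\ge cK(E)\ge c\,r^{(1+\theta)/i}.$$

On this event (15) gives $\|N(x_1)\|\ge c\|x_1\|$, and hence $\|x_2\|\ge c\|x_1\|$. This violates (10) for large $i$. The probability of failure is therefore not $O(r^\gamma)$ for any $\gamma>0$.

*Method (4).* Choose instead $\kappa<\kappa_n$ and $s$ with $\kappa-ns-1>\sigma$. Arrange (14) with $[3/2,5/2]$ in place of $[1,2]$. In the definition of $U$, replace $E^+$ by $\bigcup_{1/2\le\mu\le1}\mu E^+$. This costs a factor $C/\delta$ in the measure, so the support of $\varphi$ still has measure at most $C\delta^\sigma$.

For $v_0\in\frac12Q$, formula (11) reads

$$v_1=(1-\eta\tau_1)\Big(y_Q+\frac{\tau_1}{1-\eta\tau_1}v_0\Big).$$

Given $v_0$, the variable $\tau_1\|v_0\|/(1-\eta\tau_1)$ has a density bounded below on $[3/2,5/2]$. The rest of the proof is unchanged. ■

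Say that a method *solves* a class if, for some $\theta>0$, it is reliable at all zeros of the class. Theorems 3.1 and 3.2 and Proposition 2.2 give the following.

**COROLLARY 3.1**

(a) *Method (3) solves every class in $\mathbf R^n$ if and only if $\kappa_n=0$. This is the case for $n=2,3$. In every dimension it solves the classes with $sp>(n-2)/2$.*

(b) *If there is $\sigma_0$ such that, in every dimension, method (4) solves all classes with $sp>\sigma_0$, then $\kappa_n=0$ for all $n$.*

For (b), note that the assumption makes $\kappa_n$ bounded in $n$, while $\kappa_{2n}\ge2\kappa_n$. By Proposition 2.1, if $JF\in W^{s,p}_{\rm loc}$, the convergence statements apply to all regular solutions of $F(x)=b$ for almost every $b$.

## 4. Random step lengths without smoothness of the Jacobian

We now drop (6) and (7) and let the right-hand side vary. Consider

$$x_{k+1}=x_k-t_kJF(x_k)^{-1}(F(x_k)-b). \tag{16}$$

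Here the $t_k$ are uniform on arbitrary fixed nondegenerate compact intervals, and are independent of each other and of $(x_0,b)$.

**THEOREM 4.1** *Suppose that $\kappa_n=0$, as is the case for $n=2,3$. Let $F:\mathbf R^n\to\mathbf R^n$ be bi-Lipschitz.*

(a) *Let $Z$ be a null set. For almost every $(x_0,b)$, with probability one, all iterates (16) are defined and lie outside $Z$.*

(b) *Let $x^*$ be uniform in the unit cube, let $b=F(x^*)$, and let $x_0$ be uniform in $B_r(x^*)$. For every fixed $k$, in probability as $r\to0$,*

$$JF(x_k)-JF(x^*)\to0,\qquad \frac{x_k-x^*}{r}-\frac{x_0-x^*}{r}\prod_{j<k}(1-t_j)\to0.$$

Thus a generalized Jacobian is almost never needed, and any fixed number of steps behaves asymptotically as for a linear equation. The theorem does not assert convergence as $k\to\infty$.

The proof needs two lemmas. The first uses the projective transformation of Tao (1999).

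**LEMMA 4.1** *Let $\kappa_n=0$ and $\kappa,R>0$. There are $C,\gamma>0$ such that every $\delta$-set $E\subset B_R(0)$ with $|E|\le\delta^\kappa$ satisfies*

$$\int_{B_R(0)}\ \sup_{\text{lines }\ell\ni x}\operatorname{length}(\ell\cap E)\,dx\le C\delta^\gamma.$$

**Proof.** By symmetry it suffices to consider the lines $\{(\xi+qm,h+q):q\in\mathbf R\}$ through $x=(\xi,h)$ with $\|m\|\le\sqrt n$. Fix $h$ and $0<\lambda<1$. The part with $|q|<\lambda$ has length at most $C\lambda$.

The map $(y,h+q)\mapsto(y/q,1/q)$ sends the rest into a line parallel to $(\xi,1)$. On each half of $B_R(0)\cap\{|q|\ge\lambda\}$, this map is $C\lambda^{-2}$-Lipschitz, shrinks lengths by at most a constant factor, and has values of norm at most $C/\lambda$. So the image of this part of $E$ lies in a $\delta$-set $E'$ with $|E'|\le C\lambda^{-2n}\delta^\kappa$. The integral in $\xi$ is at most $C\lambda+C\lambda^{-1}K(E')$.

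Take $\lambda=\delta^c$ with $c$ small, apply (8) with $\kappa/2$, and integrate in $h$. ■

**LEMMA 4.2** *Let $\kappa_n=0$. Let $W$ be a Borel matrix field and $G$ a Borel mapping, with $\|W\|,\|W^{-1}\|\le L$ and $\|G(x)\|\le L(1+\|x\|)$. Suppose that $(x_0,b)$ has a density bounded by $L$ and supported in the ball of radius $L$. Put*

$$x_{k+1}=x_k+t_kW(x_k)(b-G(x_k)).$$

*Then $P(x_k\in E)\le C|E|^\gamma$ for all Borel sets $E$, where $C$ and $\gamma\in(0,1]$ depend only on $n,k,L$ and the intervals.*

**Proof.** Call a set a *$\delta$-cylinder* if it has the form $S=\bigcup_QS_Q\times Q$, where $Q$ runs over the half-open dyadic cubes of side $\delta$ and the $S_Q$ are arbitrary Borel sets. We prove the following by induction.

$(H_k)$ *For each $\kappa\in(0,1]$ there are $C,\gamma>0$ such that $P((x_k,b)\in S)\le C\delta^\gamma$ for every $\delta$-cylinder with $|S|\le\delta^\kappa$.*

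The lemma follows by taking for $S$ the product of $E$ and a fixed large cube, with $\delta$ comparable to $|E|$, or with $\delta\to0$ if $|E|=0$. Statement $(H_0)$ is clear. For fixed $k$ all variables stay in a bounded region, over which the integrals below are taken.

Assume $(H_k)$. We first note a consequence. Let $\rho\le\delta$ be small and dyadic, and let $0<a\le1$. Suppose that $|h|\le1$ and that $h(x,\cdot)$ is $C/\rho$-Lipschitz on each cube of side $\delta$. Then

$$\iint|h|\le C\rho^a\quad\Longrightarrow\quad\mathbf E|h(x_k,b)|\le C\rho^{\gamma(a)},\qquad\gamma(a)>0. \tag{17}$$

Indeed, form the $\rho^2$-cylinder whose section over a cube with centre $b'$ is $\{x:|h(x,b')|>\rho^{a/2}\}$. Its measure is at most $C\rho^{a/2}$, and $|h|\le2\rho^{a/2}$ outside it. Now apply $(H_k)$.

To prove $(H_{k+1})$, we may assume that $\delta$ is small, that the $S_Q$ are open and uniformly bounded, and that $|S|\le2\delta^\kappa$. Let $f_j$ be the convolution of $1_S$ in $x$ with a standard mollifier at scale $2^{-j}$. Put

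$$w(x,b)=W(x)(b-G(x)),\qquad Tf(x,b)=\mathbf Ef(x+t_kw(x,b),b).$$

Choose $J$ with $2^{-J}=\delta^{2n}$. Since $1_S\le\liminf f_j$, Fatou's lemma gives

$$P((x_{k+1},b)\in S)\le\mathbf E\,Tf_J(x_k,b)+\sum_{j\ge J}\mathbf E|T(f_{j+1}-f_j)(x_k,b)|. \tag{18}$$

Each function on the right has the Lipschitz property required in (17), with $\rho=2^{-J}$ or $\rho=2^{-j}$, respectively.

*The first term.* Put $\rho=2^{-J}$ and $a=\kappa/(8n)$, so that $\iint f_J\le2\rho^{4a}$. Let $E_b$ be the union of the cubes of side $\rho^2$ on which $f_J(\cdot,b)$ somewhere exceeds $\rho^a$. On these cubes $f_J\ge\rho^a/2$. Hence $|E_b|\le\rho^{2a}$ outside a set of $b$ of measure $C\rho^a$. Moreover,

$$Tf_J(x,b)\le\rho^a+\frac{C}{\|w(x,b)\|}\sup_{\ell\ni x}\operatorname{length}(\ell\cap E_b).$$

The set $\{\|w\|\le\lambda\}$ has measure at most $C\lambda^n$, and $Tf_J\le1$ on it. Lemma 4.1, with $\lambda$ a small power of $\rho$, gives $\iint Tf_J\le C\rho^{a'}$ for some $a'>0$.

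*The remaining terms.* We use the Fourier argument of velocity averaging (Golse, Lions, Perthame and Sentis, 1988). For $b\in Q$, the function $g=(f_{j+1}-f_j)(\cdot,b)$ does not depend on $b$, and

$$|\hat g(\xi)|\le C\min\{1,2^{-j}\|\xi\|\}\,|\hat1_{S_Q}(\xi)|.$$

For fixed $x$, change variables from $b$ to $w$, and enlarge the range of $w$ to a fixed ball. Plancherel's theorem gives

$$\int_Q\int|Tg|^2dx\,db\le C\int|\hat g(\xi)|^2\int_{\|w\|\le C}\big|\mathbf Ee^{it_k\langle w,\xi\rangle}\big|^2dw\,d\xi\le C\int\frac{|\hat g(\xi)|^2}{\|\xi\|}d\xi\le C2^{-j}.$$

There are at most $C\delta^{-n}\le C2^{j/2}$ cubes. Therefore $\iint|T(f_{j+1}-f_j)|\le C2^{-j/4}$.

Applying (17) to every term of (18) and summing proves $(H_{k+1})$. ■

**Proof (of Theorem 4.1).** Take $G=F$. Let $W=JF^{-1}$ where $JF$ exists and $W=I$ elsewhere. By Lemma 4.2, applied on arbitrarily large balls, each $x_k$ almost surely avoids $Z$ and the null set where $F$ is not differentiable. Fubini's theorem gives (a).

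For (b), divide the unit cube into equal cubes $Q$ of side between $r/2$ and $r$. Condition on $x^*\in Q$, and use the variables $(x-c_Q)/r$ and $(b-F(c_Q))/r$, where $c_Q$ is the centre of $Q$. Since $F$ is bi-Lipschitz, Lemma 4.2 applies with $L$ independent of $r$ and $Q$. Both $x_k$ and $x^*$ lie in $B_{Rr}(c_Q)$ for a fixed $R$.

Let $A_Q$ be the mean of $JF$ over this ball, and put

$$E_Q=\{v\in B_R(0):\|JF(c_Q+rv)-A_Q\|>\varepsilon\}.$$

By continuity of translation in $L^1$, the average of $|E_Q|$ over all $Q$ tends to 0. The conditional probability that $\|JF(x_k)-JF(x^*)\|>2\varepsilon$ is at most $C|E_Q|^\gamma$. Jensen's inequality gives the first limit. The second follows from the first by induction in (16), because $F$ is almost surely differentiable at $x^*$. ■

## 5. Local convergence of the two-step method

Method (5) has the form of the classical second-order iterations (Golub and Varga, 1961). Like the Hénon map and the leapfrog scheme, it acts on pairs of points by shears. We use this to control the iterates without any regularity of $N$.

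Let $\omega(\rho)$ be the mean over $B_\rho(x^*)$ of $\min\{1,\|N(x)-x^*\|/\rho\}$, where the integrand is 1 if $N(x)$ is undefined. In the next theorem, $(r_k)$ is any positive, strictly decreasing sequence with $r_{k+1}/r_k\to0$.

**THEOREM 5.1** *Put $\Omega=\sum_{k\ge1}\omega(3r_k)r_k/r_{k+1}$. For all pairs $(x_0,x_1)\in B_{2r_0}(x^*)\times B_{2r_1}(x^*)$, except a fraction at most $C_n\Omega$, the iterates (5) are defined and converge q-superlinearly to $x^*$. The even and odd subsequences of $(x_k-x^*)/r_k$ have nonzero limits.*

**Proof.** In the variables $v_k=(x_k-x^*)/r_k$, the method becomes

$$v_{k+1}=v_{k-1}+w_k(v_k),\qquad w_k(v)=(1-\beta_k)\frac{N(x^*+r_kv)-x^*}{r_{k+1}}.$$

Put $d_k=\min\{1,\|w_k\|\}$. Where $N$ is undefined, set $w_k=0$ and $d_k=1$. Then

$$\int_{B_3(0)}d_k\le C_n\omega(3r_k)r_k/r_{k+1}.$$

By Fubini's theorem, the bijection $(v,v')\mapsto(v',v+w_k(v'))$ preserves Lebesgue measure. Hence so does $(v_0,v_1)\mapsto(v_{k-1},v_k)$.

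Let $Z_k$ be the set of starting pairs in $B_2(0)\times B_2(0)$ for which $\sum_{j=1}^{k-1}d_j(v_j)<1$. On $Z_k$, the points $v_0,\dots,v_k$ are true iterates and lie in $B_3(0)$. Consequently,

$$\int\sum_k1_{Z_k}d_k(v_k)\,dv_0\,dv_1\le|B_3(0)|\sum_k\int_{B_3(0)}d_k\le C_n\Omega.$$

The integrand is at least 1 outside $Z=\bigcap Z_k$. This bounds the exceptional fraction.

On $Z$ we have $\sum\|w_k(v_k)\|\le1$, so the even and odd subsequences converge. The part of $Z$ where $\|v_k\|<\varepsilon$ has measure at most $C_n\varepsilon^n$ for every $k$. By Fatou's lemma, both limits are nonzero almost everywhere on $Z$. Since $r_{k+1}/r_k\to0$, the convergence is q-superlinear. ■

**COROLLARY 5.1** *Let $r_0=r$ and $r_{k+1}=r_k^{1+\theta}$, with $0<\theta<\alpha$. In every dimension, method (5) satisfies $x_k\to x^*$ and $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^{1+\theta})$ for all but a fraction $O(r^{\alpha-\theta})$ of the above starting pairs, in either of the following cases:*

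(a) *$x^*$ is a regular zero satisfying (7);*

(b) *$JF\in W^{\alpha,p}_{\rm loc}$ with $0<\alpha<1$ and $p\ge1$, the method is applied to $F-b$ with $b$ outside a null set, and $x^*$ is any solution.*

**Proof.** It suffices to show that $\omega(\rho)=O(\rho^\alpha)$. In case (a) this follows from (7) and the bound on $JF^{-1}$. In case (b), Proposition 2.1 gives (7). It also shows that $JF^{-1}$ is bounded outside a fraction $O(\rho^\alpha)$ of $B_\rho(x^*)$. ■

The following example, in the spirit of Kummer (1988), shows that the plain method can fail under our assumptions.

**Example.** Let $e$ be a unit vector, let $\rho_1$ be small, and put $\rho_{i+1}=\rho_i^3$ and $c_i=\rho_i^2e$. Let $\chi$ be smooth, equal to 1 near $\{1/2\le\|v\|\le3\}$ and supported in $\{1/4<\|v\|<4\}$. Let $\psi(v)=-\frac12\zeta(\|v\|)v$, where $\zeta$ is smooth and nonincreasing, equals 1 near 0, and vanishes on $[1,\infty)$. Define

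$$F(x)=x+\sum_i\Big[-c_i\chi\Big(\frac x{\rho_i}\Big)+\rho_i^4\psi\Big(\frac{x-c_i}{\rho_i^4}\Big)+\rho_i^4\psi\Big(\frac{x+c_i}{\rho_i^4}\Big)\Big].$$

The supports are disjoint, $F$ is Lipschitz, and $\langle JF(x)h,h\rangle\ge\|h\|^2/2$. Summing over scales as in Theorem 3.2 shows that $0$ is a zero of class $(s,p,1)$ whenever $sp<n$.

We have $N(x)=c_i$ on the whole shell $\rho_i/2\le\|x\|\le3\rho_i$. Also $F(\pm c_i)=\pm c_i$ and $JF(\pm c_i)=I/2$, so $N(\pm c_i)=\mp c_i$. For $r=\rho_i$, the plain Newton method therefore enters a 2-cycle from every starting point used in Section 3. By Theorem 3.1, methods (3) and (4) are reliable at this zero for small $\theta$, and Corollary 5.1 applies to method (5).
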